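# The Exact Sample Complexity of Average-Reward $Q$-Learning under Span Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, the worst-case error of $J$-step synchronous $Q$-learning when the $J$-step Bellman operator is a span contraction with factor $\gamma$. Zhang, Zhang and Maguluri bounded the sample complexity of this algorithm by $\tilde{\mathcal O}(|\mathcal S||\mathcal A|J^3(1-\gamma)^{-5}\epsilon^{-2})$. Under the same assumptions, we show that

$$\mathcal O\left(\frac{|\mathcal S||\mathcal A|J^3}{(1-\gamma)^3\epsilon^2}\left[\frac{\log|\mathcal A|}{1-\gamma}+\log\frac{|\mathcal S|}{\delta}\right]\right)$$

samples give span error $\epsilon$ with probability $1-\delta$. No logarithm is hidden, and the whole range of $\epsilon$ is covered. For $\gamma\ge15/16$, we prove a matching lower bound on every moment of order at least two. It holds at every iteration, for all deterministic step sizes in $[0,1]$ and all fixed averages of the iterates. The upper bound also sharpens the known guarantee for discounted $Q$-learning. Its proof is a one-step drift inequality for a Lyapunov seminorm defined on random vectors.

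## 1 Introduction

Queues, inventories and communication networks run indefinitely, and their performance is naturally measured by the long-run reward per step [2]. When the dynamics are unknown, $Q$-learning is the basic model-free method for this criterion [3].

Zhang, Zhang and Maguluri [1, Theorem 2] gave the first finite sample guarantee for it. They assumed that the $J$-step Bellman operator contracts the span seminorm by a factor $\gamma$, and obtained expected span error $\epsilon$ from

$$\mathcal O\left(\frac{|\mathcal S||\mathcal A|J^3\log(|\mathcal S||\mathcal A|)}{(1-\gamma)^5\epsilon^2}\right)\tag{1.1}$$

samples. Later work has varied the assumptions and the sampling model. We know of no improvement of (1.1) for this algorithm and no matching lower bound. *How many samples does the algorithm actually need?* This paper answers that question.

### 1.1 Contributions and Overview of the Techniques

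**Upper Bound Results.** We replace the factor $\log(|\mathcal S||\mathcal A|)/(1-\gamma)^5$ in (1.1) by

$$\frac{\log|\mathcal A|}{(1-\gamma)^4}+\frac{\log(|\mathcal S|/\delta)}{(1-\gamma)^3},$$

and the guarantee holds with probability $1-\delta$. The number of states and the confidence level therefore multiply only the third power of $1/(1-\gamma)$. Both constant and diminishing step sizes are treated. For mean-square bounds, the admissible constant step size grows by a factor of order at least $1/(1-\gamma)$.

**Upper Bound Analysis.** The Lyapunov function of [1] is a smoothed maximum over coordinates, and the expectation is taken afterwards. We reverse the order: we take a high moment of each difference of two coordinates, and then maximize. Only the maximum over actions is then paid for at each iteration. Each difference is also shifted by a quadratic function of the optimal value, whose drift cancels most of the sampling variance.

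**Lower Bound Results.** A single MDP shows that the resulting worst-case error has the right order in $J$, $\gamma$, $|\mathcal S|$, $|\mathcal A|$, the iteration count and the moment order. No deterministic step-size schedule in $[0,1]$ does better, with or without averaging.

**Lower Bound Analysis.** We compare the greedy action with a random action that favors recently lucky samples. This bounds the maximization bias from below without any regularity of the step sizes. A change of measure supplies the second term.

### 1.2 Related Literature

**Average-Reward $Q$-Learning.** The analysis in [1] builds on the Moreau envelope method of [4], and was developed into a general theory of seminorm contractions in [5]. Averaged and asynchronous versions are studied in [6, 7]. For one-step updates, [8] replaces contraction by a reachability condition and lazy sampling, and [9] covers weakly communicating MDPs with gap-dependent constants. These two papers weaken the hypothesis, whereas we keep it and find the exact rate.

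**Discounted $Q$-Learning.** The closest work is that of Li, Cai, Chen, Wei and Chi [10], who lowered the exponent five of [11] to four. For $\epsilon\le1$ they require

$$T\gtrsim\frac{\log^4T\,\log(|\mathcal S||\mathcal A|T/\delta)}{(1-\gamma)^4\epsilon^2}$$

iterations. Their lower bound matches up to logarithms for constant and rescaled linear step sizes. Our Corollary 2 removes the extra logarithms and the restriction on $\epsilon$. It also reduces the coefficient of $\log(|\mathcal S|/\delta)$ by a factor $1/(1-\gamma)$.

**Other Algorithms.** The minimax exponent for discounted problems is three [12], and variance reduction attains it up to logarithms [13]. Zurek and Chen [14] estimate the optimal bias of a unichain MDP with $\tilde{\mathcal O}(|\mathcal S||\mathcal A|(1+D_*)^3\epsilon^{-2})$ samples. Their deviation parameter $D_*$ is $\mathcal O(J/(1-\gamma))$ in our setting. Such methods remain better when $\log(|\mathcal S|/\delta)$ is small. Our results identify when plain $Q$-learning also has exponent three.

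**Borrowed Ideas.** The quadratic shift is a one-step form of the total variance argument used in [12, 10]. Lemma 3 plays the role of the Bhatia–Davis inequality [15], and our seminorm is constructed like a Luxemburg norm. The hard instance duplicates actions, as in [10], to create the overestimation described in [16]. The change of measure is the standard second moment method for mixtures [17].

## 2 The Average-Reward Problem Setting

The MDP has finite state and action spaces with $|\mathcal S|,|\mathcal A|\ge2$, rewards $\mathcal R(s,a)\in[0,1]$ and transition kernel $P$. Policies are deterministic and stationary. We write $x=(s,a)$ and $x'=(s',a')$ for state-action pairs.

For a vector $v$, let $\operatorname{sp}(v)=\max v-\min v$, which is twice the seminorm used in [1]. For a real random variable $X$, let $\|X\|_q=(\mathbb E|X|^q)^{1/q}$ and $X_+=\max\{X,0\}$. The letters $c,C$ denote positive universal constants.

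**Assumption 1.** *The Markov chain of every policy has exactly one recurrent class.*

By [2, Section 8.4], the optimal average reward $r^*\in[0,1]$ then satisfies

$$Q^*(x)+r^*=\mathcal R(x)+\sum_zP(z|x)V^*(z),\qquad V^*(s)=\max_aQ^*(s,a),\tag{2.1}$$

for a function $Q^*$ that is unique up to a constant. Fix a policy $\mu^*$ that is greedy for $Q^*$, and put $h=\operatorname{sp}(V^*)$.

## 3 Upper Bounds for $Q$-learning

### 3.1 Problem Formulation

A *rollout* from $x=(s,a)$ under $\mu$ takes action $a$ in state $s$ and then follows $\mu$, for $J$ transitions in total. It returns the sum $G\in[0,J]$ of its $J$ rewards and its final state $z$. Let $c_\mu(x)=\mathbb EG$, and let $\Pi_\mu(x,\cdot)$ be the law of $z$. The $J$-step operator of [1] is

$$H^J(Q)=c_\mu+\Pi_\mu V,\qquad\text{where $\mu$ is greedy for $Q$ and }V(s)=\max_aQ(s,a).$$

**Assumption 2** ([1, Assumption 3]). *There is $\gamma\in[0,1)$ such that $\operatorname{sp}(H^J(Q)-H^J(Q'))\le\gamma\operatorname{sp}(Q-Q')$ for all $Q,Q'$.*

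Write $\alpha=1-\gamma$ and $\Pi_*=\Pi_{\mu^*}$, and let

$$\alpha_0=1-\max_{x,x'}d_{\rm TV}\big(\Pi_*(x,\cdot),\Pi_*(x',\cdot)\big).$$

We use Assumption 2 only through the next lemma. All proofs for this section are in Appendix A.

**Lemma 1.** *Under Assumptions 1 and 2, the following hold for every policy $\mu$.*

*(a) The vector $c_\mu+\Pi_\mu V^*-Q^*$ is constant, and all rows of $\Pi_\mu-\Pi_*$ are equal.*

*(b) $\alpha_0\ge\alpha$, and $d_{\rm TV}(\Pi_\mu(x,\cdot),\Pi_*(x,\cdot))\le\alpha_0$ for all $x$.*

*(c) $h\le\operatorname{sp}(Q^*)\le J/\alpha_0$, and $(\Pi_*V^*)(s,a)\le V^*(s)+J$.*

**Remark 1.** For $J=1$, Assumption 2 says that any two rows of $P$ are within total variation distance $\gamma$. For $J\ge2$, part (a) shows that it is considerably stronger than a mixing condition.

### 3.2 Synchronous $Q$-learning

---

**Algorithm 1:** $J$-step synchronous $Q$-learning [1, Algorithm 2]

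**Input:** deterministic $Q_0$, deterministic step sizes $\eta_t\in[0,1]$, and a scalar offset function $f$.

For $t=0,1,\dots$:

1. Let $\mu_t$ be greedy for $Q_t$, and let $V_t(s)=\max_aQ_t(s,a)$.
2. Independently for each $x$, draw a rollout $(G,z)$ from $x$ under $\mu_t$, and set

$$Q_{t+1}(x)=(1-\eta_t)Q_t(x)+\eta_t\big(G+V_t(z)-f(Q_t)\big).$$

---

One iteration uses $J|\mathcal S||\mathcal A|$ samples. The offset is common to all coordinates, so it does not affect spans. We write $\Delta_t=Q_t-Q^*$.

### 3.3 Finite-Time Bounds

We first describe the Lyapunov function. Fix a moment order $q\ge1$ and set

$$\Lambda(q)=\frac{\log(2|\mathcal A|)}{\alpha}+\log|\mathcal S|+q,\qquad p=16\Lambda(q),\qquad\sigma^2=J(J+h).$$

Define the shift

$$\psi(s)=\theta\,\big(\max V^*-V^*(s)\big)^2,\qquad\theta=\frac{\alpha_0}{400\sigma^2}.$$

Lemma 1(c) gives $0\le\psi\le\theta h^2\le1/400$. For a random vector $\Delta$ with bounded span, call $M>0$ *admissible* if

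$$\left\|\left(\frac{\Delta(x)-\Delta(x')}{M}+\psi(s)+\psi(s')\right)_+\right\|_p\le1\quad\text{for all }x,x'.\tag{3.1}$$

Our Lyapunov function $\mathcal N(\Delta)$ is the infimum of the admissible $M$. It is equivalent to a moment of the span.

**Lemma 2.** *Every positive $M\ge\mathcal N(\Delta)$ is admissible, and*

$$\tfrac12\|\operatorname{sp}(\Delta)\|_p\le\mathcal N(\Delta)\le2\|\operatorname{sp}(\Delta)\|_p.$$

The shift controls the noise that comes from sampling $V^*$. There is also noise from sampling the current error, and a uniform bound on its variance would force step sizes of order $\alpha^2$. However, a bounded variable with large variance has a mean well below its upper bound, so large noise comes with additional drift. The following inequality captures this.

**Lemma 3.** *Let $p\ge4$ and $0\le\tau\le1/(22p)$. For all $d\ge0$ and $y\in\mathbb R$,*

$$|(1-\tau)d+\tau y|^p\le d^p+\frac\tau2\,p\,d^{p-1}(y-d)+\frac\tau2\big(|y|^p-d^p\big).$$

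Together these give a one-step drift inequality.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold. Let $Q$ be random with bounded span. Let $Q^+$ result from one iteration of Algorithm 1, with fresh samples and step size $0<\eta\le1/(3000p)$. Then*

$$\mathcal N(Q^+-Q^*)\le\left(1-\frac{\alpha\eta}{16}\right)\max\left\{\mathcal N(Q-Q^*),\ 1100\,\sigma\sqrt{\frac{p\eta}{\alpha}}\right\}.$$

Iterating it yields our main bound.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $q\ge1$. The iterates of Algorithm 1 satisfy the following for all $t\ge0$.*

*(a) If $\eta_t=\eta\in(0,1/(3000p)]$, then*

$$\|\operatorname{sp}(\Delta_t)\|_q\le4\left(1-\frac{\alpha\eta}{16}\right)^t\operatorname{sp}(\Delta_0)+2200\,\sigma\sqrt{\frac{p\eta}{\alpha}}.$$

*(b) If $\eta_t=\dfrac{16}{\alpha(t+K)}$ with $K=\dfrac{48000p}{\alpha}$, then*

$$\|\operatorname{sp}(\Delta_t)\|_q\le\frac{4K}{t+K}\operatorname{sp}(\Delta_0)+\frac{8800\,\sigma}{\alpha}\sqrt{\frac{p}{t+K}}.$$

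**Remark 2.** Take $q=2$. Up to universal constants, Theorem 1 makes two replacements in [1, Theorem 2]. The factor $J^2+\operatorname{sp}(Q^*)^2$ becomes $J(J+h)$, and the factor $\log(|\mathcal S||\mathcal A|)$ becomes $\log|\mathcal A|+\alpha\log|\mathcal S|$.

**Corollary 1.** *With $Q_0=0$ and the step sizes of Theorem 1(b), for all $t\ge1$,*

$$\|\operatorname{sp}(\Delta_t)\|_q\le C\,\frac J\alpha\min\left\{1,\sqrt{\frac{\Lambda(q)}{\alpha t}}\right\}.\tag{3.2}$$

*Let $0<\epsilon\le J/\alpha$ and $0<\delta<1$, and take $q=1+\log(1/\delta)$. Then span error at most $\epsilon$ is reached with probability at least $1-\delta$ after*

$$\mathcal O\left(\frac{|\mathcal S||\mathcal A|J^3}{(1-\gamma)^3\epsilon^2}\left[\frac{\log|\mathcal A|}{1-\gamma}+\log\frac{|\mathcal S|}{\delta}\right]\right)\tag{3.3}$$

*samples.*

For $\epsilon>J/\alpha$, the initial point $Q_0=0$ is already accurate enough.

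**Corollary 2.** *Consider any MDP with discount factor $\gamma$ and rewards in $[0,1]$. Run discounted synchronous $Q$-learning,*

$$Q_{t+1}(x)=(1-\eta_t)Q_t(x)+\eta_t\big(\mathcal R(x)+\gamma V_t(z)\big),\qquad z\sim P(\cdot|x).$$

*Then Corollary 1 holds for the sup-norm distance to the discounted optimal $Q$-function, with $J=1$ and with $|\mathcal S|+1$ in place of $|\mathcal S|$.*

**Remark 3.** For small $\epsilon$ and $\delta$, the minimax lower bound for the discounted problem has order $|\mathcal S||\mathcal A|\log(|\mathcal S||\mathcal A|/\delta)/((1-\gamma)^3\epsilon^2)$ [12]. Corollary 2 shows that plain $Q$-learning attains this order whenever $\log(|\mathcal S|/\delta)\ge\log|\mathcal A|/(1-\gamma)$.

## 4 A Matching Lower Bound

Consider the following MDP, in which all actions have the same effect. State $0$ is absorbing and pays $1$. Every other state pays $0$, stays in place with probability $\gamma^{1/J}$, and otherwise moves to $0$.

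This MDP satisfies Assumption 1. It also satisfies Assumption 2, because $c_\mu$ and $\Pi_\mu$ do not depend on $\mu$ and every row of $\Pi_\mu$ puts mass at least $\alpha$ on state $0$. The rewards are chosen so that the initial error and the maximization bias have the same sign. Step sizes therefore cannot make one cancel the other.

**Theorem 2.** *Let $|\mathcal S|,|\mathcal A|\ge2$, $J\ge1$ and $15/16\le\gamma<1$. Run Algorithm 1 on this MDP from $Q_0=0$, with any deterministic step sizes in $[0,1]$. For $t\ge1$, let $\bar Q_t$ be any convex combination of $Q_0,\dots,Q_t$ with deterministic weights. Then*

$$\mathbb E\operatorname{sp}(\bar Q_t-Q^*)\ge c\,\frac J\alpha\min\left\{1,\sqrt{\frac{\log|\mathcal A|}{\alpha^2t}}\right\},\tag{4.1}$$

*and, for every $q\ge2$,*

$$\|\operatorname{sp}(\bar Q_t-Q^*)\|_q\ge c\,\frac J\alpha\min\left\{1,\sqrt{\frac{\Lambda(q)}{\alpha t}}\right\}.\tag{4.2}$$

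The proof is in Appendix B. The right sides of (3.2) and (4.2) differ only by a universal constant.

## 5 Conclusion

Under span contraction, the sample complexity of $J$-step synchronous $Q$-learning has two parts. Maximization bias contributes $\log|\mathcal A|/(1-\gamma)^4$, and random fluctuation contributes $\log(|\mathcal S|/\delta)/(1-\gamma)^3$. The underlying moment bounds cannot be improved by deterministic step sizes in $[0,1]$ or by averaging.

We have kept the contraction assumption and have not optimized the constants. The lower bound does not cover data-dependent step sizes. It is also natural to ask whether the same two terms describe learning from a single trajectory.

# Appendices

## A Proofs in Section 3

### A.1 Proof of Lemma 1

Given $V$, $\mu$ and $\varepsilon>0$, let $Q(s,a)=V(s)-\varepsilon\mathbf 1\{a\ne\mu(s)\}$. Its only greedy policy is $\mu$, so $H^J(Q)=c_\mu+\Pi_\mu V$. Apply Assumption 2 to two such functions and let $\varepsilon\to0$. For all $\mu,\nu,V,V'$ we obtain

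$$\operatorname{sp}(c_\mu+\Pi_\mu V-c_\nu-\Pi_\nu V')\le\gamma\operatorname{sp}(V-V').\tag{A.1}$$

Iterating (2.1) gives

$$c_{\mu^*}+\Pi_*V^*=Q^*+Jr^*.\tag{A.2}$$

**(a)** Take $\nu=\mu^*$ and $V'=V$ in (A.1). Then $c_\mu-c_{\mu^*}+(\Pi_\mu-\Pi_*)V$ is constant for every $V$. The choice $V=V^*$ and (A.2) give the first claim. Subtracting the case $V=0$ from the general case gives the second.

**(b)** Take $\mu=\nu=\mu^*$ in (A.1), and let $V-V'$ range over indicator functions. This gives $\alpha_0\ge\alpha$.

Let $\lambda$ be the common row of $\Pi_\mu-\Pi_*$. Since $\Pi_\mu\ge0$, every row of $\Pi_*$ dominates the negative part of $\lambda$. The mass of that part is therefore at most $\alpha_0$. This mass equals the total variation distance in the statement.

**(c)** Clearly $h\le\operatorname{sp}(Q^*)$, and (A.2) gives $\operatorname{sp}(Q^*)\le J+(1-\alpha_0)h$. This proves the first claim. The second follows from (A.2), since $Q^*(s,a)\le V^*(s)$, $r^*\le1$ and $c_{\mu^*}\ge0$. $\square$

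### A.2 Proof of Lemma 2

The left side of (3.1) is a continuous convex function of $1/M$, with value at most $1/200$ at zero. This gives the first claim.

If $M>2\|\operatorname{sp}(\Delta)\|_p$, the triangle inequality bounds that left side by $1/2+1/200$, so $M$ is admissible.

Conversely, let $M$ be admissible. Sum the $p$-th powers in (3.1) over $x,x'$ and use $\psi\ge0$. This gives $\|\operatorname{sp}(\Delta)\|_p\le(|\mathcal S||\mathcal A|)^{2/p}M$. The right side is at most $2M$, because $p\ge4\log(|\mathcal S||\mathcal A|)$. $\square$

### A.3 Proof of Lemma 3

For $d=0$ the claim follows from $\tau^p\le\tau/2$. Otherwise we may scale to $d=1$. Put $u=y-1$ and $B(u)=|1+u|^p-1-pu$. The function $B$ is convex with $B(0)=B'(0)=0$, and the claim becomes

$$B(\tau u)\le\tfrac\tau2B(u).$$

**Case $u\ge0$.** Here $B''$ is increasing, so $B(\tau u)\le\tau^2B(u)$.

**Case $-4\le u<0$.** We have $B''\le p^2$ on $[-1,0]$, and $B''\ge p^2(1-1/p)^{p-1}\ge p^2/e$ on $[-1/p,0]$. Hence, using convexity for the second bound,

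$$B(\tau u)\le\frac{p^2\tau^2u^2}{2}\le\frac\tau2\cdot\frac{pu^2}{22},\qquad B(u)\ge4p\,B\!\left(\frac u{4p}\right)\ge\frac{pu^2}{8e}.$$

The claim follows because $8e<22$.

**Case $u<-4$.** Now $|y|>3$, and $p\ge4$ gives $p|u|\le\frac43p|y|\le\frac14|y|^p$. Also $|1+\tau u|\le\max\{1,\tau|y|\}$. Therefore

$$B(\tau u)\le\tau^p|y|^p+\tau p|u|\le\tfrac\tau2|y|^p\le\tfrac\tau2B(u).\qquad\square$$

### A.4 Proof of Proposition 1

Since $\alpha_0\ge\alpha$, it suffices to prove the inequality with $\alpha_0$ in place of $\alpha$. Let

$$\Delta=Q-Q^*,\qquad\Delta^+=Q^+-Q^*,\qquad M=\max\left\{\mathcal N(\Delta),\,1100\,\sigma\sqrt{p\eta/\alpha_0}\right\}.$$

By Lemma 2, $M$ is admissible for $\Delta$. With $\tau=3\eta$ and $\kappa=(2|\mathcal A|)^{1/p}$, our parameter choices give

$$\tau p\le10^{-3},\qquad\frac{\tau p}{M^2}\le10^{-3}\theta,\qquad\kappa\le1+\frac{\alpha_0}8,\qquad p\ge\frac{10}{\alpha_0}.\tag{A.3}$$

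Let $\mathcal F$ be the history before the iteration, including $Q$ and its greedy policy $\mu$. Put $v(s)=\max_aQ(s,a)-V^*(s)$. Then

$$\Delta(s,\mu^*(s))\le v(s)\le\max_a\Delta(s,a).\tag{A.4}$$

**Step 1. Splitting the update.** Fix $x\ne x'$, with rollouts $(G,z)$ and $(G',z')$. Let

$$w=G+V^*(z)-\mathbb E[G+V^*(z)\mid\mathcal F],$$

and define $w'$ likewise. By Lemma 1(a),

$$\Delta^+(x)-\Delta^+(x')=(1-\eta)\big(\Delta(x)-\Delta(x')\big)+\eta\big(v(z)-v(z')+w-w'\big).$$

Conditionally on $\mathcal F$, Lemma 1(b) lets us couple $z$ with a state $\tilde z\sim\Pi_*(x,\cdot)$ so that $\mathbb P(z\ne\tilde z\mid\mathcal F)\le\alpha_0$. Construct $\tilde z'$ independently in the same way. The conditional law of $(\tilde z,\tilde z')$ is fixed, so this pair is independent of $\mathcal F$.

For states $i,j$, let $Y_{ij}=(v(i)-v(j))/M+\psi(i)+\psi(j)$. Define $Y=Y_{\tilde z\tilde z'}$ and

$$\xi=\frac{w-w'}M+\psi(s)-\psi(\tilde z)+\psi(s')-\psi(\tilde z'),\qquad\zeta=\frac{v(z)-v(\tilde z)-v(z')+v(\tilde z')}M.$$

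Let $d$ and $d^+$ be the expressions inside the positive part in (3.1), for $\Delta$ and $\Delta^+$ respectively. Then

$$d^+=(1-\eta)d+\eta(Y+\xi+\zeta).$$

Since $\|d_+\|_p\le1$, we can add a nonnegative constant to $d_+$ to obtain an $\mathcal F$-measurable $D\ge d_+$ with $\|D\|_p=1$. Thus

$$d^+\le\tfrac13\big[(1-\tau)D+\tau Y\big]+\tfrac13\big[D+\tau\xi\big]+\tfrac13\big[D+\tau\zeta\big].\tag{A.5}$$

**Step 2. Bounding the term with $Y$.** By (A.4), $Y_{ij}$ is at most the maximum of $|\mathcal A|$ of the expressions controlled by (3.1). Hence $\mathbb E(Y_{ij})_+^p\le|\mathcal A|$. Since $-Y_{ij}\le Y_{ji}$, we get $\|Y_{ij}\|_p\le\kappa$. Independence of $(\tilde z,\tilde z')$ from $\mathcal F$ then gives $\|Y\|_p\le\kappa$.

The mean $\mathbb E[Y\mid\mathcal F]$ depends on the law of $(\tilde z,\tilde z')$ only through its marginals. We may therefore compute it under a coupling with diagonal mass at least $\alpha_0$. On the diagonal, $|Y_{ii}|\le1/200$. Minkowski's inequality gives

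$$\|\mathbb E[Y\mid\mathcal F]\|_p\le(1-\alpha_0/2)\kappa.$$

By Hölder's inequality, $\mathbb E[D^{p-1}Y/\kappa]\le1-\alpha_0/2$.

Put $\tau'=\tau\kappa/(1-\tau+\tau\kappa)$, which is at most $2\tau$. Apply Lemma 3 with $\tau'$, $D$ and $Y/\kappa$, and take expectations. The last term in that lemma has nonpositive mean, so

$$\mathbb E\big|(1-\tau')D+\tau'Y/\kappa\big|^p\le1-\tau'p\alpha_0/4.$$

Here and below we use $(1+u)^{1/p}\le1+u/p$ for $u\ge-1$. Multiplying the resulting norm bound by $1-\tau+\tau\kappa$ gives

$$\|(1-\tau)D+\tau Y\|_p\le1+\tau(\kappa-1)-\frac{\tau\kappa\alpha_0}4\le1-\frac{\tau\alpha_0}8.\tag{A.6}$$

**Step 3. Bounding the term with $\xi$.** Let $\rho=\mathbb E(V^*(\tilde z)-V^*(s))^2$, define $\rho'$ likewise, and put $\Sigma=2\sigma^2+\rho+\rho'$. Since $\rho,\rho'\le h^2$, we have $\theta\Sigma\le1/100$.

Write $U=\max V^*-V^*\in[0,h]$. Lemma 1(c) gives $\mathbb EU(\tilde z)-U(s)\ge-J$, so

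$$\mathbb E\psi(\tilde z)-\psi(s)=\theta\big[\rho+2U(s)\big(\mathbb EU(\tilde z)-U(s)\big)\big]\ge\theta(\rho-2hJ).$$

The same holds for $x'$. Consequently,

$$\mathbb E[\xi\mid\mathcal F]\le-\theta\Sigma+6\theta\sigma^2.\tag{A.7}$$

Up to a constant, $G+V^*(z)$ is the sum of $G-J/2$, $V^*(z)-V^*(\tilde z)$ and $V^*(\tilde z)-V^*(s)$. Using $\alpha_0h\le J$, we obtain

$$\mathbb E[w^2\mid\mathcal F]\le3\big(J^2/4+\alpha_0h^2+\rho\big)\le3(\sigma^2+\rho).$$

Also $\mathbb E(\psi(\tilde z)-\psi(s))^2\le4\theta^2h^2\rho\le\theta\rho/100$. As $\xi$ is a sum of four such terms, (A.3) yields

$$\tau p\,\mathbb E[\xi^2\mid\mathcal F]\le\tau p\left(\frac{12}{M^2}+\frac\theta{25}\right)\Sigma\le\frac{\theta\Sigma}2.\tag{A.8}$$

Next, $|w|,|w'|\le J+h$ and $\theta(J+h)^2\le1/200$, while (A.3) gives $\tau p/M\le10^{-3}\sqrt\theta$. These bounds imply $\tau|\xi|\le1/(4p)$, and hence

$$(D+\tau|\xi|)^{p-2}\le2\max\{D,\tfrac12\}^{p-2}\le4\big(D^{p-1}+2^{1-p}\big).$$

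For any real $\chi$, Taylor's theorem gives

$$(D+\tau\chi)_+^p\le D^p+\tau pD^{p-1}\chi+\tfrac12\tau^2p^2(D+\tau|\chi|)^{p-2}\chi^2.\tag{A.9}$$

Take $\chi=\xi$ and insert (A.7) and (A.8). The two terms containing $\theta\Sigma D^{p-1}$ cancel, leaving

$$\mathbb E[(D+\tau\xi)_+^p\mid\mathcal F]\le D^p+\tau p\big(6\theta\sigma^2D^{p-1}+2^{1-p}/100\big).$$

Now $\mathbb ED^{p-1}\le1$, $6\theta\sigma^2=0.015\,\alpha_0$ and $2^{1-p}\le2/p\le\alpha_0/5$. Therefore

$$\|(D+\tau\xi)_+\|_p\le1+\tau\alpha_0/50.\tag{A.10}$$

**Step 4. Bounding the term with $\zeta$.** The rows of $\Pi_\mu-\Pi_*$ are equal, so $\mathbb E[\zeta\mid\mathcal F]=0$. By (A.4), $|\zeta|\le Z:=2\operatorname{sp}(\Delta)/M$, and Lemma 2 gives $\|Z\|_p\le4$. Moreover, $\mathbb P(\zeta\ne0\mid\mathcal F)\le2\alpha_0$. From (A.9) and Hölder's inequality,

$$\mathbb E(D+\tau\zeta)_+^p\le1+\alpha_0\tau^2p^2\,\mathbb E\big[(D+\tau Z)^{p-2}Z^2\big]\le1+16\alpha_0\tau^2p^2(1+4\tau)^p.$$

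Since $\tau p\le10^{-3}$, it follows that

$$\|(D+\tau\zeta)_+\|_p\le1+\tau\alpha_0/50.\tag{A.11}$$

**Step 5. Combining the bounds.** By (A.5), (A.6), (A.10) and (A.11),

$$\|(d^+)_+\|_p\le1-\eta\alpha_0\left(\tfrac18-\tfrac2{50}\right)\le\beta:=1-\frac{\eta\alpha_0}{16}.$$

This also holds for $x=x'$, where $d^+=2\psi(s)$. Because $\psi\ge0$,

$$\frac{\Delta^+(x)-\Delta^+(x')}{\beta M}+\psi(s)+\psi(s')\le\frac{d^+}\beta.$$

Thus $\beta M$ is admissible for $\Delta^+$. $\square$

### A.5 Proof of Theorem 1

Each iterate has bounded span, since $\operatorname{sp}(Q_{t+1})\le\operatorname{sp}(Q_t)+J$. In both parts $\eta_t\le1/(3000p)$, so Proposition 1 applies at every step. Let $\varepsilon_t=1100\,\sigma\sqrt{p\eta_t/\alpha}$.

For (a), induction gives

$$\mathcal N(\Delta_t)\le\max\{(1-\alpha\eta/16)^t\mathcal N(\Delta_0),\,\varepsilon_0\}.$$

For (b), observe that

$$1-\frac{\alpha\eta_t}{16}=1-\frac1{t+K}\le\frac{t+K}{t+K+1}\le\frac{\varepsilon_{t+1}}{\varepsilon_t}.$$

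Induction then gives $\mathcal N(\Delta_t)\le\max\{\frac K{t+K}\mathcal N(\Delta_0),\,\varepsilon_t\}$.

Lemma 2 and $q\le p$ convert both bounds into the stated ones. $\square$

### A.6 Proof of Corollary 1

By Lemma 1, $\operatorname{sp}(\Delta_0)\le J/\alpha$ and $\sigma^2\le2J^2/\alpha$. Both terms in Theorem 1(b) are therefore at most $C(J/\alpha)\sqrt{K/(t+K)}$. This proves (3.2).

By Markov's inequality, $\operatorname{sp}(\Delta_t)\le e\|\operatorname{sp}(\Delta_t)\|_q$ with probability at least $1-e^{-q}\ge1-\delta$. Hence $\lceil CJ^2\Lambda(q)/(\alpha^3\epsilon^2)\rceil$ iterations suffice. Multiplying by $J|\mathcal S||\mathcal A|$ gives (3.3). $\square$

### A.7 Proof of Corollary 2

Add an absorbing state with reward zero. From any original pair $x$, draw $z\sim P(\cdot|x)$ and an independent Bernoulli($\gamma$) variable $B$. Move to $z$ if $B=1$, and to the absorbing state otherwise.

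The new MDP satisfies both assumptions with $J=1$, and has $r^*=0$. Its $Q^*$, normalized to vanish at the absorbing state, is the discounted optimal $Q$-function.

Extend the discounted iterate $Q_t$ by zero at the absorbing state. One step of Algorithm 1 from $Q_t$, with $f=0$, uses the targets $\mathcal R(x)+BV_t(z)$. The discounted iterate $Q_{t+1}$ is obtained from this step by averaging over the variables $B$.

By Jensen's inequality, conditional expectation preserves (3.1). The conclusion of Proposition 1 thus holds for the discounted iterates, and Sections A.5 and A.6 apply unchanged. The error vanishes at the absorbing state, so its span dominates its sup-norm. $\square$

## B Proof of Theorem 2

In this MDP, we may take $Q^*(0,a)=0$ and $Q^*(s,a)=-h$ for $s\ne0$, where

$$h=\frac1{1-\gamma^{1/J}}\ge\frac J{\log(1/\gamma)}\ge\frac J{2\alpha}.$$

Generate each rollout from a state $s\ne0$ with its own sequence of independent coins, each succeeding with probability $1/h$. Let $T$ be the index of the first success, which is the absorption time. Only the first $J$ coins affect the algorithm.

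**Step 1. The recursion at one state.** Fix $s\ne0$. The value $Q_k(0,a)$ does not depend on $a$. Define

$$X_k(a)=Q_k(0,a)-Q_k(s,a),\qquad m_k=\min_aX_k(a).$$

Let $T_k(a)$ be the absorption time for the rollout from $(s,a)$ at iteration $k$. The indicator $F_k(a)=\mathbf 1\{T_k(a)\le J\}$ has mean $\alpha$. We have $X_0=0$ and

$$X_{k+1}(a)=(1-\eta_k)X_k(a)+\eta_k\ell_k(a),\qquad\ell_k(a)=\min\{T_k(a),J\}+(1-F_k(a))m_k.$$

By memorylessness, $T$ has the same law as $\min\{T,J\}+\mathbf 1\{T>J\}T'$, where $T'$ is an independent copy. The conditional mean of $\ell_k(a)$ given the past is therefore $\bar\ell_k=\alpha h+\gamma m_k$.

The same identity shows that if the first two moments of $m_k$ are at most those of $T$, then so are those of $\ell_k(a)$. Since $0\le m_k\le X_k(a)$, convexity and induction give

$$\mathbb EX_k(a)\le\mathbb ET=h,\qquad\mathbb EX_k(a)^2\le\mathbb ET^2\le2h^2.\tag{B.1}$$

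Define $b_k=1-\mathbb EX_k(a)/h$ and $g_k=\mathbb E[X_k(a)-m_k]/h$. Both are nonnegative and, by symmetry, do not depend on $a$. Taking expectations in the recursion gives

$$b_0=1,\qquad b_{k+1}=(1-\alpha\eta_k)b_k+\gamma\eta_kg_k.\tag{B.2}$$

Since $\Delta_k(s,a)-\Delta_k(0,a)=h-X_k(a)$, we also have

$$\mathbb E\operatorname{sp}(\bar Q_t-Q^*)\ge h\min_{k\le t}b_k.\tag{B.3}$$

**Step 2. A randomized choice of action.** Write $A=|\mathcal A|$ and set

$$n=\lceil16\alpha t\rceil,\qquad u=\min\left\{1,\sqrt{\frac{\log A}{512\,\alpha n}}\right\}.$$

Fix $k<t$, and let $I_k=\{i\ge0:k-n\le i<k\}$. With $\omega_i=\eta_i\prod_{i<j<k}(1-\eta_j)$, we have $X_k(a)=\sum_{i<k}\omega_i\ell_i(a)$. Define

$$Z_a=\prod_{i\in I_k}\frac{1+uF_i(a)}{1+u\alpha},\qquad\pi_a=\frac{Z_a}{\sum_{a'}Z_{a'}}.$$

The inequality $m_k\le\sum_a\pi_aX_k(a)$ implies

$$hg_k\ge\sum_{i<k}\omega_i\sum_a\mathbb E\big[\pi_a(\bar\ell_i-\ell_i(a))\big].$$

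To evaluate one summand, condition on all absorption times except $T_i(a)$. This determines $m_i$. If $i\notin I_k$, it also determines $\pi_a$, and the summand vanishes.

If $i\in I_k$, let $\pi^0$ and $\pi^1$ be the values of $\pi_a$ when $F_i(a)=0$ and $F_i(a)=1$. On the event $F_i(a)=0$, which has probability $\gamma$, we have $\ell_i(a)=J+m_i$. The conditional expectation is therefore

$$(\pi^1-\pi^0)\,\gamma\,(J+m_i-\bar\ell_i)\ge(\pi^1-\pi^0)\,\gamma\alpha m_i,$$

where we used $\alpha h=\mathbb E\min\{T,J\}\le J$. For either value of $\pi_a$,

$$\pi^1-\pi^0=u\pi^0(1-\pi^1)\ge\frac u{1+u}\,\pi_a(1-\pi_a).$$

Summing over $a$ gives

$$hg_k\ge\frac{\alpha\gamma u}2\sum_{i\in I_k}\omega_i\,\mathbb E\big[m_i(1-\max_a\pi_a)\big].\tag{B.4}$$

**Step 3. The weights $\pi_a$ are spread out.** The variables $Z_a$ are independent with mean one, and

$$\operatorname{Var}Z_a\le e^{n\alpha u^2}-1\le A^{1/512}-1\le(A-1)/512.$$

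Split the actions into groups of sizes $\lfloor A/2\rfloor$ and $\lceil A/2\rceil$. The average of $Z_a$ over either group has variance at most $1/256$. By Chebyshev's inequality, both averages lie in $[1/2,3/2]$ outside an event of probability at most $1/32$.

Each group contains at least $A/3$ actions. Outside the exceptional event, each thus has $\pi$-mass at least $1/9$, and so $\max_a\pi_a\le8/9$. By (B.1) and Cauchy–Schwarz, the exceptional event contributes at most $h/4$ to $\mathbb Em_i$. Hence

$$\mathbb E\big[m_i(1-\max_a\pi_a)\big]\ge\tfrac19(\mathbb Em_i-h/4).\tag{B.5}$$

**Step 4. Accumulating the bias.** Call $k$ *full* if $\sum_{i\in I_k}\eta_i\ge1$. For such $k$,

$$\sum_{i\in I_k}\omega_i=1-\prod_{i\in I_k}(1-\eta_i)\ge0.6.$$

From $\mathbb EX_k(a)=\sum_{i<k}\omega_i(\alpha h+\gamma\mathbb Em_i)$ and $\sum_{i<k}\omega_i\le1$, we get

$$\gamma\sum_{i<k}\omega_i(h-\mathbb Em_i)\le hb_k.$$

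Every term in this sum is nonnegative by (B.1). Combining these facts with (B.4), (B.5) and $\gamma\ge15/16$ gives, for full $k$,

$$\gamma g_k\ge\frac{\alpha\gamma^2u}{18}\left(0.45-\frac{b_k}\gamma\right)\ge\frac{\alpha u}{50}-\alpha b_k.$$

By (B.2), for every $k<t$,

$$b_{k+1}\ge(1-2\alpha\eta_k)b_k+2\alpha\eta_k\,\frac u{100}\,\mathbf 1\{k\text{ is full}\}.$$

Since $b_0\ge u/100$, induction yields

$$b_k\ge\frac u{100}\Big(1-2\alpha\sum_{i<k,\ i\text{ not full}}\eta_i\Big).$$

Partition $\{0,\dots,t-1\}$ into $\lceil t/n\rceil$ intervals of length at most $n$. In any one interval, let $i$ be the last index that is not full, if there is one. All earlier indices of that interval lie in $I_i$, so their step sizes sum to less than one. The non-full indices of the interval thus have total step size at most two.

Since $4\alpha\lceil t/n\rceil\le1/4+4\alpha\le1/2$, we conclude that $b_k\ge u/200$ for all $k\le t$. Finally, $\alpha n\le\max\{32\alpha^2t,1\}$, so

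$$u\ge c\min\left\{1,\sqrt{\log A/(\alpha^2t)}\right\}.$$

Together with (B.3) and $h\ge J/(2\alpha)$, this proves (4.1).

**Step 5. The fluctuation term.** Let $q\ge2$, fix an action $a_0$, and put

$$\nu=\min\left\{1,\sqrt{\frac{q+\log(|\mathcal S|-1)}{4\alpha t}}\right\}.$$

For $s\ne0$, let $\mathbb P_s$ raise the success probability to $(1+\nu)/h$ for the $tJ$ coins used by rollouts from $(s,a_0)$. This is a valid probability because $h\ge8$. All other coins keep their law.

The induction behind (B.1) uses only $m_k\le X_k(a_0)$ and the law of these coins. It therefore gives $\mathbb E_sX_k(a_0)\le h/(1+\nu)$ at state $s$ for all $k\le t$. With $Q^*$ still that of the original MDP, it follows that

$$\mathbb E_s\operatorname{sp}(\bar Q_t-Q^*)\ge h\nu/2.$$

Under the original law, the likelihood ratios $L_s=d\mathbb P_s/d\mathbb P$ are independent with mean one, and

$$\mathbb EL_s^2=\left(1+\frac{\nu^2}{h-1}\right)^{tJ}\le e^{4\alpha t\nu^2}\le(|\mathcal S|-1)e^q.$$

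Their average $L$ over $s\ne0$ satisfies $\mathbb EL=1$ and $\mathbb EL^2\le1+e^q\le e^{2q}$. Interpolating between the first and second moments gives $\|L\|_{q/(q-1)}\le(\mathbb EL^2)^{1/q}\le e^2$. By Hölder's inequality,

$$\frac{h\nu}2\le\mathbb E\big[L\operatorname{sp}(\bar Q_t-Q^*)\big]\le e^2\,\|\operatorname{sp}(\bar Q_t-Q^*)\|_q.$$

Since $q+\log(|\mathcal S|-1)\ge(q+\log|\mathcal S|)/2$, the larger of this lower bound and (4.1) gives (4.2). $\square$
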